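# Tracking a Monotone Market without a Model: Long-Run Regret That Does Not Depend on the Number of Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A firm repeatedly takes one of $K$ decisions, such as a price, and observes only its own bounded revenue. If the market can change arbitrarily, its long-run regret grows with $K$. We show that this dependence disappears when expected revenues increase with one hidden scalar, in an otherwise arbitrary and unknown way. If the optimal revenue moves by at most $d$ per period, the best attainable long-run average regret is of order $d^{1/3}$, up to logarithms of $1/d$, uniformly in $K$.

More generally, we introduce the *width* $w$ of a market, which equals one in the monotone case. For exogenous markets with $S$ regimes in $T$ periods, the minimax regret is $\min\{T,\sqrt{KST},\sqrt{wST}+(wK)^{1/3}T^{2/3}\}$ up to logarithms. We also determine, up to logarithms, the minimax regret of pricing against arbitrary stochastically ordered willingness-to-pay distributions, for every variation budget.

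**Keywords:** dynamic pricing, learning, changing markets, non-stationary bandits, minimax regret

## 1 Introduction, Contributions, Literature

### 1.1 Introduction

A seller in a changing market has two things to find out: how the market responds to its decisions, and where the market is today.

Den Boer (2013) isolates the second task. In his model, expected demand is a known function of price plus an unobserved scalar process. The firm can follow this scalar from its own sales, and never has to experiment. He asks what can be done when the price response is unknown, and whether the approach carries over to inventory control and to pricing with finite inventories.

Most later work lets the whole demand curve change. A decision that was poor yesterday may then become the best one without any visible sign. The firm has to keep trying all its alternatives, and pays for each of them again after every change.

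This paper keeps the idea of a single hidden market level and drops the demand model. The firm knows only that a stronger market is good for business. It does not know how revenue depends on its decision or on the market, and it never observes the market. In particular, it cannot label past data with the market level at which they were collected.

We show that the number of alternatives nevertheless enters the regret only as a one-time cost. In the long run, the firm has the same guarantee, up to logarithms, as a firm with two decisions and a known model.

### 1.2 Contributions

The key idea is to index what the firm learns by *revenue targets*, which it can check, instead of by market levels, which it cannot see. In a monotone market, each target has one decision that meets it whenever any decision can. We call the list of these decisions a ladder. The ladder stays fixed while the market moves, so it has to be learned only once. If each target needs up to $w$ decisions, the market has width $w$.

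Revenues are bounded throughout. Our results are as follows.

- **(i)** We give a policy whose long-run average regret in markets of width $w$ does not depend on $K$ (Theorem 1). A self-tuning version needs only $w$ and the horizon (Theorem 2). Its regret is minimax optimal up to logarithms, except where a classical policy that ignores the structure is already optimal (Theorem 3).

- **(ii)** In one-factor markets, the optimal long-run average regret is $d^{1/3}$ if the optimal revenue changes by at most $d$ per period. Here the market may react to past decisions and sales. For exogenous markets that jump with probability at most $\epsilon$ per period, it is $\epsilon^{1/2}$. With $\nu$ monotone Lipschitz factors, it becomes $\epsilon^{1/(\nu+1)}$. These rates hold up to logarithms, uniformly over finite decision sets (Corollary 1). They cover newsvendor problems with censored demand and repeated selling seasons with finite inventory.

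- **(iii)** We solve posted pricing against an exogenous sequence of stochastically ordered willingness-to-pay distributions, with no smoothness or concavity (Theorem 4). If the optimal revenue has total variation at most $V\ge1$, the minimax regret is $T^{3/4}+V^{1/3}T^{2/3}$ up to logarithms. The second term is unavoidable even for a seller who knows the family of distributions and observes every willingness to pay. Without the ordering, regret of order $V^{1/4}T^{3/4}$ is unavoidable.

### 1.3 Comparison to Relevant Literature

Keskin and Zeevi (2017) and Jiang and Zhao (2026) obtain optimal rates for changing linear and generalized linear demand. Paes Leme et al. (2021) and Feng and Rezaeimoghadam (2026) price against a moving valuation without noise. Kleinberg and Leighton (2003) establish the rate $T^{2/3}$ for arbitrary valuations, relative to a fixed price.

For unstructured bandits, the optimal rate is $\sqrt{KST}$ with $S$ regimes (Auer et al., 2002; Garivier and Moulines, 2011) and $(KV)^{1/3}T^{2/3}$ under a variation budget (Besbes et al., 2014). Auer et al. (2019) and Wei and Luo (2021) remove the need to know the amount of change. For Lipschitz rewards on an interval, Nguyen et al. (2025) obtain $S^{1/3}T^{2/3}$. In all these bounds, the size of the decision set multiplies the amount of change.

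The closest work in spirit is on long-term memory (Bousquet and Warmuth, 2002; Zheng et al., 2019; Azizi et al., 2022). It exploits situations in which few decisions are ever optimal, and the bandit bound of Azizi et al. grows polynomially with their number. In a market of width one, all $K$ decisions may be optimal at some time. Latent-state bandits (Hong et al., 2020; Zhou et al., 2021; Jin et al., 2026) assume a Markov model for the hidden state, which we do not.

Several of our ingredients are borrowed:

- The urns are Exp3 with a constant exploration rate, and inequality (4) is its standard potential argument (Auer et al., 2002).
- Randomly timed checks at several scales follow Auer et al. (2019).
- Locating a moving value by search, checks and restarts follows Paes Leme et al. (2021).
- Judging a decision against a target is the theme of satisficing bandits (Michel et al., 2023).
- Strong monotonicity comes from Devanur et al. (2016) and Guo et al. (2021). Hu and Ghuge (2026) use it for stationary regret.
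- The lower bounds are assembled from the instances of Auer et al. (2002) and Kleinberg and Leighton (2003).

What is new, to our knowledge, is the ladder and the argument that removes $K$ from the cost of each change.

### 1.4 Organization of the Paper

Section 2 defines the model and the width of a market. Section 3 presents the policies and their guarantees, and Section 4 treats posted pricing. Section 5 concludes, and Section 6 contains the proofs.

## 2 Model Primitives

### 2.1 Model Description

Let $\mathcal A$ be a finite set of $K\ge2$ decisions, and let $(\mathcal F_t)_{t\ge0}$ be a filtration. Expected revenue in period $t$ is given by an $\mathcal F_{t-1}$-measurable function $r_t:\mathcal A\to[0,1]$, which the firm does not observe.

The firm chooses $a_t$ using its past observations and fresh random numbers that are independent of $\mathcal F_{t-1}$. It then observes a revenue $y_t\in[0,1]$. Given $\mathcal F_{t-1}$ and these random numbers, $y_t$ has mean $r_t(a_t)$. All these variables are $\mathcal F_t$-measurable.

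The market may thus react to past decisions and sales. We call it *exogenous* if the whole sequence $(r_t)$ is $\mathcal F_0$-measurable.

We measure the market by its *value* $M(t)=\max_a r_t(a)$. For a policy $\Phi$, define

$$\operatorname{Regret}(\Phi,T)=E\sum_{t=1}^T\big(M(t)-y_t\big),\qquad \operatorname{LongRunAverageRegret}(\Phi)=\limsup_{T\to\infty}\frac{\operatorname{Regret}(\Phi,T)}{T}.$$

The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

### 2.2 Ladders and the Width of a Market

**Definition 1.** A *ladder of width $w$* is a family of nonrandom sets $A(x)\subset\mathcal A$, $x\in\mathbb R$, with $1\le|A(x)|\le w$. For $\eta\ge0$, an interval $I$ of periods is *$\eta$-calm* for this ladder if the following hold almost surely.

1. $|M(s)-M(t)|\le\eta$ for all $s,t\in I$.
2. For each $t\in I$ and each $x$, there is an $\mathcal F_{t-1}$-measurable $a\in A(x)$ such that, if $x\le M(t)-\eta$, then $r_s(a)\ge x$ for all $s\in I$ with $s\ge t$.

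The market is of *type $(w,\eta,S)$* if $\{1,\dots,T\}$ splits into at most $S$ nonrandom intervals that are $\eta$-calm for one ladder of width $w$.

The firm knows neither the ladder nor the intervals. In an exogenous market we may condition on $\mathcal F_0$, so the intervals may depend on the path of the market.

The main examples have the form $r_t=r(\cdot,\theta_t)$, where the function $r$ is unknown and $\theta_t$ is hidden.

A *one-factor market* has real-valued $\theta_t$ and is strongly monotone. That is, each $\theta$ has an optimal decision $a_\theta$ with

$$r(a_\theta,\theta')\ge r(a_\theta,\theta)\qquad\text{for all }\theta'\ge\theta. \tag{1}$$

This holds in particular if every $r(a,\cdot)$ is nondecreasing. No continuity is required.

A *Lipschitz $\nu$-factor market* has $\theta_t\in[0,1]^\nu$. Each $r(a,\cdot)$ is nondecreasing in every coordinate and 1-Lipschitz for the maximum norm.

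**Proposition 1.**

*(a) A one-factor market has a ladder of width one for which every interval that satisfies condition 1 is $\eta$-calm.*

*(b) If $1/\eta$ is an integer, a Lipschitz $\nu$-factor market has a ladder of width $(1+1/\eta)^{\nu-1}$ for which every interval with constant $\theta_t$ is $\eta$-calm.*

### 2.3 Discussion of Model Assumptions

Additive demand $\theta_t+g(p)$ with unknown $g$ gives a one-factor market. So do multiplicative demand, and valuations that are shifted or scaled by $\theta_t$. Unlike den Boer (2013), we require bounded revenues and a function $r$ that does not itself depend on time. As in that paper, regret is measured along the realized path of the market.

In a one-factor market we restrict only the movement of the value $M(t)$. The usual variation budgets restrict the movement of every $r_t(a)$. The difference matters in pricing. If valuations have an atom, a tiny shift can destroy the revenue of a given price while barely changing $M(t)$.

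## 3 Tracking without a Model

### 3.1 The Ladder Policy

Fix $w$ and an accuracy $\delta=2^{-J}$ with $J\ge1$. Put

$$\Delta_j=2^{-j},\qquad m=16wJ,\qquad n_j=8m/\Delta_j^2 .$$

For every scale $j\in\{1,\dots,J\}$ and target $x\in\Delta_j\mathbb Z$, the firm keeps an *urn*. An urn consists of weights $W(a)$, $a\in\mathcal A$, all initially equal to one. A draw from it returns $a$ with probability

$$q(a)=\frac1{2K}+\frac{W(a)}{2\sum_{a'}W(a')}.$$

The firm spends every period in a test of the following kind.

> **Test $(j,x)$**
>
> **Lives:** The test is a succession of lives. In the first period of a life, draw $a$ from urn $(j,x)$. Use $a$ until the sum of $x-\Delta_j-y_t$ over this life exceeds $1/\Delta_j$. The life is then *lost*.
>
> **Outcome:** The test *fails* when $m$ lives are lost. It *passes* when it has used $n_j$ periods without failing.
>
> **Learning:** If the test passes or is interrupted while a life is not lost, that life is *won*. The weight of its decision $a$ is then multiplied by $1+1/(2Kq(a))$.

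> **Ladder policy $\Phi_\delta$**
>
> Time is divided into epochs, each starting with $\ell_0=0$. Urns are kept from one epoch to the next.
>
> **Stages:** In stage $j=1,\dots,J$, run Test $(j,\ell_{j-1}+u\Delta_j)$ for $u=3,2,\dots,-6$ in turn, until one passes. This completes the stage, and the passed target is called $\ell_j$. Stages use all periods that are not used by checks.
>
> **Checks:** For each $j<J$, divide $\{1,2,\dots\}$ into consecutive *$j$-blocks* of length $Jn_j$. Suppose that stage $j$ of the current epoch is complete at the start of a $j$-block. Then, with probability $\delta/\Delta_j$, start Test $(j,\ell_j+5\Delta_j)$. This *check* uses the periods $t\equiv j\pmod J$.
>
> **End of an epoch:** The epoch ends when all ten tests of a stage fail, when a check passes, or when stage $J$ is completed. All running tests are then interrupted.

The stages locate $M(t)$ with increasing accuracy, and the checks watch for a rise. There is no separate earning phase, because a passed test earns nearly its target. The policy forgets the levels $\ell_j$ after each epoch, but it remembers which decisions have met which targets.

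### 3.2 Performance Bounds

**Theorem 1.** *In every market of type $(w,\eta,S)$ with $\eta\le\delta$,*

$$\operatorname{Regret}(\Phi_\delta,T)\le CJ^5\left(\delta T+\frac{wS}{\delta}+\frac{wK\log K}{\delta^2}\right).$$

The only term that contains $K$ depends on neither $T$ nor $S$.

The proof rests on a weak property of an urn. Apart from a start-up cost of order $K\log K$, it wins at least a constant fraction of the lives that any fixed decision would have won. The policy is built so that wins are rare, with at most two per scale in each epoch. Hence the ladder's decisions would have won few lives, and so few lives are spent on attainable targets. This controls the errors of the search without a factor $K$.

The accuracy $\delta$ can be tuned from the data, because the firm observes the number of its own epochs.

> **Self-tuning policy $\Phi^*$**
>
> Let $\delta_0$ be the smallest power of two that is at least $\min\{1/2,(wK/T)^{1/3}\}$. For $\delta=\delta_0,2\delta_0,\dots,1/2$ in turn, run $\Phi_\delta$ with new urns. If $\delta<1/2$, end the run after $\lceil16T/n_J\rceil$ epochs.

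**Theorem 2.** *The policy $\Phi^*$ depends only on $\mathcal A$, $w$ and $T$. For all $\eta$ and $S$, and every market of type $(w,\eta,S)$,*

$$\operatorname{Regret}(\Phi^*,T)\le C\log^5(KT)\left(\eta T+\sqrt{wST}+(wK)^{1/3}T^{2/3}\right).$$

Let $R^*(T,K,w,S)$ be the minimax regret over nonrandom sequences $(r_t)$ of type $(w,0,S)$, with revenue noise that is independent across periods.

**Theorem 3.** *Let $1\le w\le K$ and $1\le S\le T$, and put*

$$\psi=\min\left\{T,\ \sqrt{KST},\ \sqrt{wST}+(wK)^{1/3}T^{2/3}\right\}.$$

*Then $c\,\psi\le R^*(T,K,w,S)\le C\psi\log^5(KT)$.*

### 3.3 Long-Run Regret

We now turn to two assumptions of the kind studied by den Boer (2013): bounded one-step changes and bounded jump probabilities.

**Corollary 1.** *Let $d,\epsilon\in(0,1/2]$. In each case below there are $w$ and $\delta$, depending only on $d$, $\epsilon$ and $\nu$, such that the bound holds for every finite decision set.*

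*(a) In a one-factor market with $|M(t+1)-M(t)|\le d$ almost surely for all $t$,*

$$\operatorname{LongRunAverageRegret}(\Phi_\delta)\le C\,d^{1/3}\log^5(1/d).$$

*(b) In an exogenous one-factor market with $P(M(t+1)\ne M(t))\le\epsilon$ for all $t$,*

$$\operatorname{LongRunAverageRegret}(\Phi_\delta)\le C\,\epsilon^{1/2}\log^5(1/\epsilon).$$

*(c) In an exogenous Lipschitz $\nu$-factor market with $P(\theta_{t+1}\ne\theta_t)\le\epsilon$ for all $t$,*

$$\operatorname{LongRunAverageRegret}(\Phi_\delta)\le C_\nu\,\epsilon^{1/(\nu+1)}\log^5(1/\epsilon).$$

*Conversely, there are markets of these three kinds in which every policy has long-run average regret at least $cd^{1/3}$, $c\epsilon^{1/2}$ and $c_\nu\epsilon^{1/(\nu+1)}$, respectively, even if $r$ is known. In (a) and (b), two decisions suffice.*

**Remark 1.** With a known price response and a revenue function that is smooth and strictly concave at its optimum, the bounds of den Boer (2013) optimize to $d^{2/3}$ and $\epsilon^{1/2}$. Part (b) has the second order without any model. The slower order in (a) is the price of giving up curvature, since the lower bound holds for a known model.

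### 3.4 Examples

#### 3.4.1 Inventory control with censored demand

A decision is a pair of a price $p$ and an order quantity $z$, taken from a finite list. Unsold stock perishes, and lost sales are not observed. Profit is $p\min\{\text{demand},z\}$ minus the ordering cost, rescaled to $[0,1]$.

Profit is nondecreasing in demand. If demand at each price is stochastically increasing in $\theta$, this is therefore a one-factor market.

#### 3.4.2 Pricing with finite inventories

A period is now a selling season with a fixed initial stock and a fixed number of customers. Customers buy independently, each with probability $D(p,\theta)$ at price $p$, and $D$ is nondecreasing in $\theta$. A decision is a table. For each number $s$ of remaining customers and each stock level $i\ge1$, it prescribes a price from a finite list, or no offer. Season revenue is rescaled to $[0,1]$.

Condition (1) holds. Let $U(s,i)$ be the optimal value under $\theta$, and write $\mu=U(s-1,i)-U(s-1,i-1)$. Some optimal table makes offers only at prices $p\ge\mu$. Let $U'$ be the value of this table under $\theta'\ge\theta$. By induction on $s$,

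$$U'(s,i)\ge U(s-1,i)+D(p,\theta')(p-\mu)\ge U(s-1,i)+D(p,\theta)(p-\mu)=U(s,i).$$

The case of no offer is immediate.

There are exponentially many tables, so the one-time cost in Theorem 1 is large. The bounds of Corollary 1 are not affected.

## 4 Pricing with Arbitrary Willingness-to-Pay Distributions

In period $t$ the firm posts a price $p_t\in[0,1]$. A customer with willingness to pay $v_t\in[0,1]$ buys if $v_t\ge p_t$. The $v_t$ are independent, with nonrandom unknown distributions, and $M(t)=\sup_p pP(v_t\ge p)$.

Call the market *ordered* if any two of these distributions are comparable in first-order stochastic dominance. The market may move up and down this order at will. Let $R^*(T,V)$ be the minimax regret over ordered markets with $\sum_{t<T}|M(t+1)-M(t)|\le V$.

**Theorem 4.** *Let $T\ge2$ and $0\le V\le T$, and put*

$$\varphi=\min\left\{T^{2/3}+V^{1/4}T^{3/4},\ \ T^{3/4}+V^{1/3}T^{2/3}\right\}.$$

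*Then $c\,\varphi\le R^*(T,V)\le C\varphi\log^5T$. The lower bound still holds if every one-step change of $M(t)$ is at most $V/T$. Up to the same logarithmic factor, $\Phi^*$ on a price grid attains the second expression in the minimum without knowing $V$.*

There are thus four regimes.

| Variation budget | Minimax regret, up to logarithms |
|---|---|
| $V\le T^{-1/3}$ | $T^{2/3}$ |
| $T^{-1/3}\le V\le1$ | $V^{1/4}T^{3/4}$ |
| $1\le V\le T^{1/4}$ | $T^{3/4}$ |
| $T^{1/4}\le V\le T$ | $V^{1/3}T^{2/3}$ |

In the second regime the market can keep moving to levels that the firm has not met before. In the third it has run out of new levels, and more variation does not raise the order of the regret. In the fourth, the cost of tracking dominates.

**Remark 2.** Two variants of the proof explain the role of the ordering. For $V\ge1$, the lower bound $cV^{1/3}T^{2/3}$ holds even if the firm knows the family of distributions and observes each $v_t$ after pricing. Without the ordering, the regret is at least $cV^{1/4}T^{3/4}$, even if the entire revenue curve moves by at most $V/T$ per period.

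**Remark 3.** Periodic restarts, a standard response to change, can be costly here. Suppose a policy discards all its data every $H\ge2$ periods. Play the hard instance for horizon $H$ and budget $dH$ alternately forwards and backwards. The resulting market is ordered and has one-step changes at most $d$, and the policy has long-run average regret at least $c\min\{d,1/H\}^{1/4}$. Reaching order $d^{1/3}$ thus requires $H\ge cd^{-4/3}$. This is far longer than the $1/d$ periods in which the market can cross its whole range.

## 5 Conclusion and Future Research

A firm can track a monotone market without knowing its demand, provided it stores its experience by revenue target. The recurring cost of change is then set by the width of the market, and the number of decisions contributes only a one-time cost.

Several questions remain. We have not optimized the logarithmic factors, and our policies need an upper bound on $w$. For structured decision sets such as price tables, it would be valuable to reduce the one-time cost. Finally, when the market reacts to the firm, one may want to compete with a seller who steers the market deliberately. Our regret does not measure this.

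## 6 Proofs

### 6.1 Proof of Proposition 1

(a) Fix $x$. For each $\theta$ with $\max_ar(a,\theta)\ge x$, let

$$B_\theta=\{a:\ r(a,\theta')\ge x\text{ for all }\theta'\ge\theta\}.$$

By (1) these sets are nonempty. They are nested subsets of a finite set, so they have a common element. This decision earns at least $x$ whenever $M(t)\ge x$, and we let $A(x)$ consist of it. If there is no such $\theta$, any decision will do.

(b) Consider the points $g$ of the grid $\{0,\eta,\dots,1\}^\nu$ with $\max_ar(a,g)\ge x$. Their minimal elements have distinct projections on the first $\nu-1$ coordinates, so there are at most $(1+1/\eta)^{\nu-1}$ of them. Let $A(x)$ contain one optimal decision for each minimal element, or an arbitrary decision if there are none.

Suppose $x\le M(t)-\eta$. Rounding $\theta_t$ down gives a grid point of value at least $x$, and this point dominates a minimal one. By monotonicity, the decision of that minimal point earns at least $x$ at $\theta_t$. ∎

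### 6.2 Four Lemmas

Fix a market of type $(w,\eta,S)$. A *calm interval* now means one of the intervals of its partition.

We analyze a *run* of $\Phi_\delta$. A run starts with new urns at a time determined by the past. It ends at $T$, or earlier after a prescribed number of epochs. Tests still running at $T$ count as interrupted. Expectations in this subsection are conditional on the history before the run.

Let $N\le T$ be the number of epochs begun in the run, and put $Q=K\log K/\delta$. Three facts follow from the description of the policy.

- All targets lie in $[-6,6]$. Hence at most $\sum_{j\le J}(12\cdot2^j+1)\le25/\delta$ urns can be used.
- At most one test of each scale is running at any time.
- A test of scale $j$ that starts in period $t$ takes place within $[t,t+Jn_j)$. For stages, this holds because checks never use the periods divisible by $J$.

A test $(j,x)$ that starts in period $t$ is *easy* if $x\le M(t)-\eta$ and $[t,t+Jn_j)$ lies in one calm interval. A *miss* is an easy test that fails. A test is *lucky* if it passes although $M(s)<x-2\Delta_j$ in all its periods.

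**Lemma 1.**

*(a) The sum of $x-\Delta_j-y_t$ over any test $(j,x)$ is at most $4m/\Delta_j$.*

*(b) For each life of an easy test there is a decision in $A(x)$, determined before the draw, with the following property. Given the past, and given that this decision is drawn, the life is won with probability at least $3/4$.*

*(c) The expected number of lucky tests is at most $T/n_J$.*

*Proof.* (a) There are at most $m$ lives, and each contributes at most $1/\Delta_j+6\le4/\Delta_j$.

For (b) and (c), let $Y_k$ be the sum of $y_t-r_t(a_t)$ over the first $k$ periods of a life or of a test. Whether a period belongs to it is decided before $y_t$ is drawn. By Hoeffding's lemma, $\exp(\lambda Y_k-\lambda^2k/8)$, stopped when the life or test ends, is a supermartingale for every real $\lambda$. It therefore reaches $e^u$ with probability at most $e^{-u}$.

(b) Take the decision supplied by condition 2 of Definition 1 at the start of the test. Its mean revenue is at least $x$ throughout the test. If the life is lost, then $-Y_k-k\Delta_j>1/\Delta_j$ for some $k$. Taking $\lambda=-8\Delta_j$ shows that this has probability at most $e^{-8}$. Every life that is not lost is won.

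(c) By (a), a lucky test has $Y_{n_j}\ge n_j\Delta_j-4m/\Delta_j=n_j\Delta_j/2$. Taking $\lambda=2\Delta_j$ shows that this has probability at most $\exp(-n_j\Delta_j^2/2)=e^{-4m}$. At most $T$ tests use a period, and $n_J=8m4^J\le e^{4m}$. ∎

**Lemma 2.** *The expected number of misses is at most $\tfrac12E[N]+7Q/J$.*

*Proof.* Fix an urn. For its $s$-th life, let $q_s$ be the distribution of the draw, $\alpha_s$ the decision drawn, and $G_s$ the indicator of a win. Put $z_s=G_s/(2Kq_s(\alpha_s))\in[0,1]$.

This life multiplies the weight of $\alpha_s$ by $1+z_s\ge2^{z_s}$. The share of $\alpha_s$ in the total weight is at most $2q_s(\alpha_s)$, so the total weight is multiplied by at most $1+G_s/K$. Comparing the final weight of any decision $a$ with the final total gives

$$\log2\,\sum_sz_s\mathbf 1(\alpha_s=a)\le\log K+\frac1K\sum_sG_s. \tag{2}$$

A win occurs only when a test passes or is interrupted. In one epoch, this happens to at most one stage test and one check of each scale. Hence

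$$\sum_{\text{urns}}\sum_sG_s\le2JN. \tag{3}$$

Since $2/\log2<3$, inequality (2) implies

$$\sum_s\frac{G_s\mathbf 1(\alpha_s=a)}{q_s(a)}\le3\sum_sG_s+3K\log K. \tag{4}$$

Sum (4) over $a\in A(x)$, where $x$ is the target of the urn, and then over all urns. By Lemma 1(b), each life of an easy test contributes at least $3/4$ to the left side in conditional expectation. All other contributions are nonnegative. A miss consists of $m$ lives, so (3) yields

$$\tfrac34\,m\,E[\text{misses}]\le3w\big(2J\,E[N]+25Q\big).$$

Now insert $m=16wJ$. ∎

**Lemma 3.** *If $\eta\le\delta$, then $E[N]\le4T/n_J+84J^2S+14Q$.*

*Proof.* Call an epoch *disturbed* in either of the following cases:

- it is cut off at $T$, or is not contained in one calm interval;
- one of its stages $j$ starts in a period $t$ such that $[t,t+10Jn_j)$ is not contained in one calm interval.

*Step 1: there are at most $42J^2S$ disturbed epochs.* The first case occurs at most $S$ times.

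For the second case, note that successive starts of stage $j$ are at least $n_j/4$ periods apart. For $j\ge2$, each start follows a passed test of $n_{j-1}$ periods in the same epoch. For $j=1$, no check runs during stage 1, and Test $(1,1/2)$ cannot lose a life. So stage 1 ends with a passed test of $n_1$ periods.

The right endpoint of a calm interval therefore affects at most $40J+1$ starts of stage $j$. Summing over intervals and scales gives at most $41J^2S$ epochs.

*Step 2: an undisturbed epoch without misses or lucky tests completes stage $J$.* Let $M^+$ be the maximum of $M(t)$ on the calm interval that contains the epoch. We show by induction that

$$M^+-3\Delta_j<\ell_j\le M^++2\Delta_j. \tag{5}$$

This holds for $j=0$. Once it holds for a scale $j\ge1$, a check of that scale has a target above $M^++2\Delta_j$. Such a check could pass only by being lucky, so it does not end the epoch.

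Assume (5) for all scales below $j$. The targets of stage $j$ descend in steps of $\Delta_j$. The first is $\ell_{j-1}+3\Delta_j>M^+-3\Delta_j$, and the last is $\ell_{j-1}-6\Delta_j\le M^+-2\Delta_j$. Hence one of them, say $x$, lies in $(M^+-3\Delta_j,\,M^+-2\Delta_j]$.

If the test of $x$ is reached, it is easy. Indeed, $x\le M^+-2\eta\le M(t)-\eta$ throughout the calm interval, and the test starts at most $9Jn_j$ periods after the stage does. It is not a miss, so it passes. The stage is therefore completed with $\ell_j\ge x$. The passed test is not lucky, which gives the upper bound in (5).

*Step 3.* An epoch that completes stage $J$ lasts at least $n_J$ periods. Consequently

$$N\le T/n_J+42J^2S+\text{misses}+\text{lucky tests}.$$

Take expectations, apply Lemmas 1(c) and 2, and move $\tfrac12E[N]$ to the left side. ∎

**Lemma 4.** *For every $\eta\ge0$, the expected regret of the run is at most*

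$$C\left((\delta+\eta)T+J\sqrt{wST}+\frac m\delta\big(J^2E[N]+Q\big)\right).$$

*Proof.* Call period $t$ *$i$-exposed* if stage $i$ of the current epoch was completed before $t$ and $M(t)\ge\ell_i+6\Delta_i$. Let $X_i$ be the number of such periods. Put $\rho=\eta+\sqrt{JmS/T}$.

*Step 1: decomposition.* Suppose period $t$ is used by a test $(j,x)$. We have $x\ge\ell_{j-1}-6\Delta_j$, and $\ell_k\ge\ell_{k-1}-6\Delta_k$ for $1\le k<j$. Therefore

$$x-\Delta_j\ge\ell_{i-1}-12\Delta_i\qquad\text{for }1\le i\le j.$$

Let $i$ be the least index in $\{1,\dots,j-1\}$ for which $t$ is $i$-exposed, or $i=j$ if there is none. Then $M(t)<\ell_{i-1}+6\Delta_{i-1}$; for $i=1$ this follows from $M(t)\le1$. Hence $M(t)-x+\Delta_j\le24\Delta_i$.

We charge the periods with $i=j$ to their test. Together with Lemma 1(a), this costs at most $24\Delta_jn_j+4m/\Delta_j=196m/\Delta_j$ per test. Thus

$$\sum_t\big(M(t)-y_t\big)\le\sum_{\text{tests }(j,x)}\frac{196m}{\Delta_j}+48\rho T+\sum_{i<J:\ \Delta_i\ge2\rho}24\Delta_iX_i. \tag{6}$$

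*Step 2: the tests.* An epoch has at most ten stage tests of each scale. These contribute at most $CmN/\delta$ to (6).

No check starts in the first $j$-block. The expected number of checks of scale $j$ is therefore at most $\frac{T}{Jn_j}\cdot\frac{\delta}{\Delta_j}$. All checks together contribute at most $25\delta T$ in expectation.

*Step 3: the exposed periods.* Fix $i<J$ with $\Delta_i\ge2\rho$. Call an $i$-block with first period $t_0$ *open* if all of the following hold:

- the block lies in one calm interval;
- at $t_0$, the run is in progress and stage $i$ is already complete;
- $M(t_0)\ge\ell_i+5\Delta_i+\eta$.

At most $S$ of the $i$-blocks that meet the horizon fail to lie in one calm interval. At most $N$ contain the completion of a stage $i$. Every other block with an $i$-exposed period is open. For such a block, the relevant stage was completed before $t_0$, and

$$M(t_0)\ge\ell_i+6\Delta_i-\eta\ge\ell_i+5\Delta_i+\eta.$$

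Being open is an event in $\mathcal F_{t_0-1}$. So an open block starts a check with conditional probability $\delta/\Delta_i$, and this check is easy. An easy check is either a miss or the last check of its scale in its epoch. If $\mu_i$ is the expected number of misses of scale $i$, it follows that

$$E[\text{open }i\text{-blocks}]\le\frac{\Delta_i}{\delta}\big(\mu_i+E[N]\big).$$

Each block has $Jn_i=8Jm/\Delta_i^2$ periods. Hence

$$24\Delta_iE[X_i]\le192Jm\left(\frac{S+E[N]}{\Delta_i}+\frac{\mu_i+E[N]}{\delta}\right).$$

Over the scales in (6), the sum of $1/\Delta_i$ is at most $\min\{1/\rho,1/\delta\}$. By Lemma 2, the last term of (6) therefore has expectation at most

$$C\left(\frac{JmS}{\rho}+\frac m\delta\big(J^2E[N]+Q\big)\right).$$

Finally, $\rho T+JmS/\rho\le\eta T+2\sqrt{JmST}=\eta T+8J\sqrt{wST}$. ∎

### 6.3 Proof of Theorem 1

Insert Lemma 3 into Lemma 4. Then use $m=16wJ$, $\ m/(\delta n_J)=\delta/8$, and $\sqrt{wST}\le\delta T+wS/\delta$. ∎

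### 6.4 Proof of Theorem 2

Put $z=(wK/T)^{1/3}$ and $L=\log(KT)$. If $z>1/2$ the claim is trivial, so assume $z\le1/2$. Then $z\le\delta_0<2z$. There are at most $CL$ runs, and each has $J\le CL$.

A run with $\delta<1/2$ has $N\le1+16T/n_J$ and $wK\le\delta^3T$. By Lemma 4, its conditional expected regret is at most

$$C\big(L^3\delta T+\eta T+L\sqrt{wST}\big). \tag{7}$$

For $\delta=1/2$ this bound is trivial.

Let $\pi_\delta$ be the probability that the run with accuracy $\delta$ is begun. If $\eta\le\delta<1/2$, Lemma 3 and Markov's inequality give

$$\pi_{2\delta}\le\pi_\delta\,\frac{4T/n_J+84J^2S+14Q}{16T/n_J}\le\pi_\delta\left(\frac14+\frac{CL^3wS}{\delta^2T}+\frac{CL^2z^3}{\delta^3}\right).$$

Put $\delta^*=\eta+C_1L^{3/2}\big(\sqrt{wS/T}+z\big)$, with $C_1$ a large absolute constant. Then $\delta^*\ge\delta_0$, and $\pi_{2\delta}\le\pi_\delta/3$ whenever $\delta\ge\delta^*$. Summing one geometric series below $\delta^*$ and one above it gives $\sum_\delta\pi_\delta\,\delta\le C\delta^*$.

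By (7), the total regret is at most

$$C\big(L^3\delta^*T+L\eta T+L^2\sqrt{wST}\big),$$

which implies the claim. ∎

### 6.5 Proof of Theorem 3

*Upper bound.* The bound $T$ is trivial, and the third expression in $\psi$ comes from Theorem 2.

For the second expression we use Exp3.S (Auer et al., 2002, Section 8). When tuned to $T$ and $S$, it has the following guarantee on every table of rewards in $[0,1]$: its expected regret against any sequence of decisions with at most $S$ constant pieces is at most $C\sqrt{KST\log(KT)}$. We apply it conditionally on the table of revenues.

By Definition 1, each $\eta$-calm interval has one decision that stays within $2\eta$ of $M(t)$. Exp3.S therefore has regret at most

$$2\eta T+C\sqrt{KST\log(KT)}. \tag{8}$$

Here we take $\eta=0$.

*Lower bound.* Take a safe decision $0$ and risky decisions $1,\dots,k$. Any further decisions earn nothing. Let the base $\beta$ and the gap $h$ satisfy $1/8\le\beta<\beta+h\le1/4$. For $i\in\{0,\dots,k\}$, define the revenue curve

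$$f_{\beta,i}(0)=\beta+h/2,\qquad f_{\beta,i}(a)=\beta+h\,\mathbf 1(a=i)\quad(1\le a\le k).$$

A *random index* equals $0$ with probability $1/2$, and is otherwise uniform on $\{1,\dots,k\}$.

**Lemma 5.** *Consider a block of at most $2n$ periods, with a random index $i$ that is independent of the past. Suppose that:*

- *the revenue curve is $f_{\beta,i}$ in the last $n$ periods;*
- *replacing index $0$ by $i\ge1$ changes the observations in the block only when decision $i$ is used, by a Kullback–Leibler divergence of at most $40h^2$ per use.*

*If $160nh^2\le k$, every policy has expected regret at least $nh/8$ in the block.*

*Proof.* Condition on the past, and write $E_i$ for expectation under index $i$. Let $Z_i$ and $Z_i'$ count the uses of decision $i$ in the last $n$ periods and in the whole block. The chain rule and Pinsker's inequality give

$$E_iZ_i\le E_0Z_i+n\sqrt{20h^2E_0Z_i'}.$$

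Since $\sum_iZ_i'\le2n$, Jensen's inequality yields

$$\frac1k\sum_{i=1}^kE_iZ_i\le\frac1k\sum_{i=1}^kE_0Z_i+n\sqrt{40nh^2/k}\le\sum_{i=1}^kE_0Z_i+\frac n2.$$

The regret is at least $\frac h2\sum_{i\ge1}E_0Z_i$ under index $0$, and at least $\frac h2(n-E_iZ_i)$ under index $i\ge1$. Averaging over the index gives $nh/8$. ∎

The divergence condition holds for Bernoulli observations whose means lie in $[1/8,1/2]$ and differ by at most $2h$. This follows from $\mathrm{KL}(u,v)\le(u-v)^2/(v(1-v))$.

Use Bernoulli revenues and $B\le S$ blocks of length $n=\lfloor T/B\rfloor$. Block $b$ has the curve $f_{\beta_b,i_b}$, with independent random indices $i_b$. Leftover periods extend the last block. If $160nh^2\le k$, the expected regret is at least $Bnh/8\ge Th/16$. We make two choices, each with a small constant $c$.

*Recurrent market.* Take $B=S$, $\ k=\min\{w,K-1\}\ge w/2$, $\ \beta_b=1/8$ and $h=c\min\{1,\sqrt{wS/T}\}$. A ladder of width $w$ is given by $A(x)=\{0\}$ for $x\le1/8+h/2$, and $A(x)=\{1,\dots,k\}$ otherwise. The regret is at least $c\min\{T,\sqrt{wST}\}$.

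*Rising market.* Put $z=\min\{1,(wK/T)^{1/3}\}$, and take

$$k=K-1,\quad B=\min\{S,\lceil w/z\rceil\},\quad h=c\min\{z,\sqrt{KS/T}\},\quad\beta_b=\tfrac18+h\lfloor(b-1)/w\rfloor.$$

Since $z^3\le wK/T$, we have $h\le c\sqrt{KB/T}$, and hence $160nh^2\le k$. Also $\beta_B+h\le1/8+h\lceil1/z\rceil\le1/4$.

If $x\in(\beta+h/2,\beta+h]$ for one of the bases $\beta$, let $A(x)$ consist of the indices $i_b$ of the at most $w$ blocks with that base. For all other $x$, let $A(x)=\{0\}$. This ladder satisfies Definition 1 with $\eta=0$. Indeed, at a lower base no decision earns more than $\beta$, and at a higher base every decision earns at least $\beta+h$. The regret is at least $c\min\{zT,\sqrt{KST}\}$.

Since $w\le K$, the larger of the two bounds is at least $c\psi$. Some realization of the indices has at least the average regret. ∎

### 6.6 Proof of Theorem 4

*Upper bound.* Restrict prices to $\{1/K,2/K,\dots,1\}$. Rounding a price down loses at most $1/K$ per period. Indexing the distributions by their means gives a one-factor market on this grid.

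For $\eta>0$, cut the horizon greedily into maximal intervals on which $M(t)$ oscillates by at most $\eta$. There are at most $1+V/\eta$ of them. By Proposition 1(a), the grid market is of type $(1,\ \eta+1/K,\ 1+V/\eta)$. If $V=0$, it is also of type $(1,1/K,1)$.

Theorem 2 with $K=\lceil T^{1/4}\rceil$ and $\eta=(V/T)^{1/3}$ gives the second expression in $\varphi$. This $\eta$ is used only in the analysis. Bound (8) with $\eta=\max\{T^{-1/3},(V/T)^{1/4}\}$ and $K=\lceil2/\eta\rceil$ gives the first expression.

*Lower bound.* Identify decision $a\in\{0,\dots,k\}$ with the price $p_a=\frac12+\frac a{2k}$. Let $f$ be a curve with values in $[1/8,1/4]$ that differ by at most $h\le1/(16k)$. Then $f(a)/p_a$ is nonincreasing in $a$ and lies in $[1/8,1/2]$.

So there is a distribution on $\{0,p_0,\dots,p_k\}$ with $P(v\ge p_a)=f(a)/p_a$. Pointwise larger curves give stochastically larger distributions. Rounding a positive price up to the next $p_a$ preserves the observation and does not lower revenue, and price zero is useless. Lemma 5 therefore applies.

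Taking one block with $n=T$, $\ k=\lceil T^{1/3}\rceil$ and $h=cT^{-1/3}$ gives a constant market with regret at least $cT^{2/3}$.

For $V>0$, use $B=\lfloor T/(2n)\rfloor$ blocks of length $2n$. In the first half of block $b$, the curve moves linearly from the previous curve to $f_{\beta_b,i_b}$, and it stays there in the second half. The initial curve is $f_{\beta_1,0}$. In both cases below, the curve moves by at most $2h/n$ per period, $160nh^2\le k$, and $h\le1/(16k)$. If $2n\le T$, the regret is at least $Bnh/8\ge Th/32$.

*Rising market.* Take

$$n=\lceil(T/\min\{V,1\})^{3/4}\rceil,\quad k=\lceil n^{1/3}\rceil,\quad h=cn^{-1/3},\quad\beta_b=\tfrac18+(b-1)h.$$

Then $2h/n\le V/T$ and $Bh\le1/8$. The curves increase over time, so the market is ordered. The regret is at least $c\min\{V,1\}^{1/4}T^{3/4}$.

*Recurrent market.* Take

$$n=\lceil(T/V)^{2/3}\rceil,\quad k=1,\quad h=cn^{-1/2},\quad\beta_b=\tfrac18.$$

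Again $2h/n\le V/T$. Only $f(1)$ varies, so the market is ordered. The regret is at least $cV^{1/3}T^{2/3}$.

If $2n>T$ in either case, the claimed bound is at most of order $T^{2/3}$, and the constant market suffices. The largest of the three bounds is at least $c\varphi$. ∎

*Proof of Remark 2.* In the recurrent market, the family of distributions does not depend on the indices. Changing an index moves mass at most $h$ between two atoms of mass at least $1/8$. So observing $v_t$ has divergence at most $16h^2$ per period, and the proof of Lemma 5 applies with $Z_1'=2n$. For $V\ge1$, the case $2n>T$ occurs only for bounded $T$. There, a single constant block with $k=1$ and $h=cT^{-1/2}$ suffices.

For the unordered bound, take $\beta_b=1/8$, $\ n=\lceil(T/V)^{3/4}\rceil$, $\ k=\lceil n^{1/3}\rceil$ and $h=cn^{-1/3}$ in the same construction. ∎

### 6.7 Proof of Corollary 1

*Upper bounds.* We apply Theorem 1 with $\eta=\delta$, divide by $T$, and let $T\to\infty$. The term with $K$ vanishes. The values of $\delta$ below are rounded down to a power of two.

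(a) Intervals of length $\lfloor\delta/d\rfloor+1$ are $\delta$-calm by Proposition 1(a), so $S\le1+dT/\delta$. The limit is at most $CJ^5(\delta+d/\delta^2)$. Take $\delta=d^{1/3}$.

(b) Condition on $\mathcal F_0$ and cut the horizon at the jumps of $M(t)$, so that $E[S]\le1+\epsilon T$. The limit is at most $CJ^5(\delta+\epsilon/\delta)$. Take $\delta=\epsilon^{1/2}$.

(c) Argue as in (b), with the jumps of $\theta_t$ and $w=(1+1/\delta)^{\nu-1}$. The limit is at most $C_\nu J^5(\delta+\epsilon\delta^{-\nu})$. Take $\delta=\epsilon^{1/(\nu+1)}$.

*Lower bounds.* For (a), continue the recurrent market of Section 6.6 forever, with $n=\lceil d^{-2/3}\rceil$.

For (c), put $n=\lceil1/\epsilon\rceil$, $\ g=\lceil n^{1/(\nu+1)}\rceil$ and $h=c/(\nu g)$. The risky decisions are the $k=g^{\nu-1}$ points

$$u=h\Big(i_1,\dots,i_{\nu-1},\ \nu g-\textstyle\sum_li_l\Big)\in[0,1]^\nu,\qquad i_l\in\{1,\dots,g\}.$$

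Revenues are Bernoulli. The safe decision has mean $1/8+h/2$, and decision $u$ has mean

$$r(u,\theta)=\tfrac18+\min\Big\{h,\ \big(h+\min_l(\theta_l-u_l)\big)^+\Big\}.$$

This is a Lipschitz $\nu$-factor market. All points $u$ have the same coordinate sum. So the state $\theta=u$ raises only decision $u$, by $h$, while the state $\theta=0$ raises none. Moreover $160nh^2\le k$.

Draw a new random index every $n$ periods, with a uniformly random offset. Each jump probability is then at most $1/n\le\epsilon$. By Lemma 5, the long-run average regret is at least $h/8\ge c_\nu\epsilon^{1/(\nu+1)}$.

The case $\nu=1$ has two decisions and proves (b). ∎
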